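\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,hyperref}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}
\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\AG}{\mathrm{AG}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Proximal Alternating Gradient-Descent-Ascent for Nonconvex Minimax Optimization under Blockwise Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating gradient-descent-ascent (AltGDA) is a standard method for regularized nonconvex-strongly-concave minimax problems. Chen, Ma and Zhou gave the complexity bound $\Oh(\kappa^{11/6}\epsilon^{-2})$ for a momentum variant, and later algorithms reach $\Oh(\sqrt{\kappa}\epsilon^{-2})$. These bounds describe the objective by one smoothness constant. We determine the optimal complexity in terms of the three blockwise smoothness constants $L_x,L_y,L_{xy}$, the weak convexity modulus $\rho$ and the strong concavity modulus $\mu$. Let $\kappa_x=L_x/\rho$, $\kappa_y=L_y/\mu$, $\kappa_{xy}=L_{xy}/\sqrt{\rho\mu}\ge1$ and
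\[
\K=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+\sqrt{\kappa_{xy}}\,(\kappa_x\kappa_y)^{1/4}.
\]
We develop a proximal AltGDA algorithm that finds an $\epsilon$-critical point with leading complexity $\Oh(\K\rho\Delta\epsilon^{-2})$, where $\Delta$ is the initial objective gap, and we prove a matching lower bound for all deterministic first-order algorithms. In the setting of Chen, Ma and Zhou, the algorithm is single-loop and has complexity $\Oh(\sqrt\kappa\epsilon^{-2})$. When the constants differ, its complexity can be smaller by a power of $\kappa$. The same arguments show that the deterministic complexity of strongly-convex-strongly-concave problems is $\Theta(\K\log(1/\epsilon))$, so general couplings are strictly harder than bilinear ones.
\end{abstract}

\begin{IEEEkeywords}
Minimax optimization, alternating gradient descent ascent, momentum, blockwise smoothness, lower bounds.
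\end{IEEEkeywords}

\section{Introduction}
Training a model against an adversary leads to a problem of the form $\min_x\max_y f(x,y)$. In applications such as distributionally robust learning \cite{sinha}, $f$ is $L$-smooth, nonconvex in $x$ and $\mu$-strongly concave in $y$. Gradient-descent-ascent (GDA) and its alternating version (AltGDA) then find an $\epsilon$-critical point of $\max_y f(\cdot,y)$ with $\Oh(\kappa^2\epsilon^{-2})$ gradient evaluations, where $\kappa=L/\mu$ \cite{lin-gda,bot}. Chen, Ma and Zhou \cite{cmz} added momentum to proximal AltGDA. Their main theorem gives the bound $\Oh(\kappa^{11/6}\epsilon^{-2})$ for this single-loop method and allows nonsmooth convex regularizers on both variables.

The dependence on $\kappa$ alone is now understood. With $\Delta$ the initial objective gap, $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ evaluations are necessary \cite{zhang-ncsc,li-lower,wu}. Nested-loop methods match this up to logarithms \cite{lin-near,zhang-ncsc}. Recently, Zhang, Xu and So \cite{zxs} matched it with a single loop for smooth constrained problems, under Moreau-envelope and game stationarity criteria.

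However, the constant $L$ bounds four different quantities at once: the smoothness $L_x$ in $x$, the smoothness $L_y$ in $y$, the strength $L_{xy}$ of the coupling, and the amount $\rho$ of nonconvexity. To our knowledge, the optimal dependence on these quantities has remained open even when $f$ is $\rho$-strongly convex in $x$. Define
\begin{equation}\label{eq:K}
\kappa_x=\frac{L_x}{\rho},\qquad \kappa_y=\frac{L_y}{\mu},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\rho\mu}},\qquad
\K=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+\sqrt{\kappa_{xy}}\,(\kappa_x\kappa_y)^{1/4}.
\end{equation}
In that strongly convex case, the lower bound of Zhang, Hong and Zhang \cite{zhz} consists of the first three terms of $\K$, and it is attained when the coupling is bilinear \cite{kgr,jst}. The upper bound of Wang and Li \cite{wl} for general couplings contains the fourth term as well as extra logarithmic factors. This paper shows that $\K$ itself is the right quantity, for both nonconvex and strongly convex problems.

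\subsection{Our Contribution}
We propose an anchored proximal AltGDA algorithm with momentum (anchored-AltGDAm) for the regularized problem of \cite{cmz}. It finds an $\epsilon$-critical point with $\Oh(\K\rho\Delta\epsilon^{-2})$ gradient and proximal evaluations, plus an additive term of order $\K$ times a logarithm (Theorem~\ref{thm:upper}). Under the assumptions of \cite{cmz}, each iteration consists of three proximal gradient steps, and the exponent of $\kappa$ drops from $11/6$ to $1/2$. Our criticality measure dominates the one in \cite{cmz}, and the domains may be unbounded.

We then prove that every deterministic first-order algorithm needs $\Omega(\K\rho\Delta\epsilon^{-2})$ evaluations, for all $\kappa_x,\kappa_y,\kappa_{xy}\ge1$ (Theorem~\ref{thm:lower}). The main new ingredient is a piecewise quadratic coupling that forces the fourth term of $\K$. As a by-product, we close the gap between \cite{zhz} and \cite{wl} (Theorem~\ref{thm:scsc}).

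Table~\ref{table1} compares the bounds, and Appendix~\ref{app:table} explains its entries. For smooth unconstrained problems, placing the solver of \cite{wl} inside a proximal point loop would give our upper bound up to polylogarithmic factors. Relative to that combination, we remove the logarithmic factors, allow regularizers and prove optimality.

\begin{table}[ht]
\caption{Order of the coefficient of $\Delta\epsilon^{-2}$ in the computation complexity. The example is $L_x=L_y=L$, $L_{xy}=\sqrt{L\mu}$, $\rho=\mu$.}\label{table1}
\centering
\begin{tabular}{lcccc}
\hline
 & Single loop & Regularizers & Coefficient & Example\\ \hline
Chen, Ma and Zhou \cite{cmz} & \checkmark & \checkmark & $L\kappa^{11/6}$ & $\mu\kappa^{17/6}$\\
Yang et al.\ \cite{yang} & \checkmark & $\times$ & $L\kappa$ & $\mu\kappa^{2}$\\
Zhang, Xu and So \cite{zxs} & \checkmark & constraints & $L\sqrt\kappa$ & $\mu\kappa^{3/2}$\\
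Proximal point with \cite{kg,kmz} & $\times$ & \checkmark & $\rho(\sqrt{\kappa_x\kappa_y}+\kappa_{xy})$ & $\mu\kappa$\\
Proximal point with \cite{wl} & $\times$ & $\times$ & $\rho\K\cdot\mathrm{polylog}$ & $\mu\kappa^{3/4}\cdot\mathrm{polylog}$\\ \hline
\textbf{This work, upper bound} & if $L_{xy}^2\ge L_xL_y$ & \checkmark & $\rho\K$ & $\mu\kappa^{3/4}$\\
\textbf{This work, lower bound} & -- & -- & $\rho\K$ & $\mu\kappa^{3/4}$\\ \hline
\end{tabular}
\end{table}

\subsection{Other Related Work}
\noindent\textbf{GDA-type algorithms with an anchor:} A slowly moving proximal center was used in smoothed GDA \cite{smoothed,yang} and combined with momentum in \cite{zxs}. We adopt this device. We also use an initial phase with a fixed center, as in \cite{zxs}, and a final refinement, as in \cite{yang,wu}. SAPD+ \cite{sapd} distinguishes the blockwise constants in weakly convex problems, and its complexity is linear in $\kappa$ when they coincide.

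\noindent\textbf{Accelerated saddle point algorithms:} The methods of \cite{diag,kg} accelerate one player while treating the other implicitly. The observation that proximal terms make the two players weakly coupled, so that alternating block solves converge, is from \cite{wl}. Our update combines these ideas with a prediction-correction step \cite{nemirovski} and with inner steps on a proximally regularized objective, as in gradient sliding \cite{lan}.

\noindent\textbf{Lower bounds:} We use the framework of zero-chains, product gates and resisting rotations from \cite{carmon}. Our three quadratic building blocks are variants of the chains in \cite{carmon2,zhz,zhang-ncsc,li-lower}. The nonquadratic block in Section~\ref{sec:lower} appears to be new.

\section{Problem Formulation and Preliminaries}
We study the problem
\begin{equation}
\min_{x\in\R^{m_1}}\max_{y\in\R^{m_2}}\ f(x,y)+g(x)-h(y).\tag{P}
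\end{equation}
Closed convex constraints are included in $g$ and $h$. Let $\mathcal X=\dom g$, $\mathcal Y=\dom h$, $\Phi(x)=\max_y\{f(x,y)-h(y)\}$ and $\Psi=\Phi+g$. We write $\nabla_1,\nabla_2$ for the two partial gradients and $t_+=\max\{t,0\}$.

\begin{assum}\label{as}
Problem (P) has the following properties.
\begin{enumerate}
\item The functions $g,h$ are proper, closed and convex. The function $f$ is continuously differentiable near the closure of $\mathcal X\times\mathcal Y$. On $\mathcal X\times\mathcal Y$ it has \emph{block constants} $(L_x,L_y,L_{xy})$, that is,
\begin{align*}
\|\nabla_1f(x,y)-\nabla_1f(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_2f(x,y)-\nabla_2f(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.
\end{align*}
\item On this set, $f(\cdot,y)$ is $\rho$-weakly convex, meaning that $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex, and $f(x,\cdot)$ is $\mu$-strongly concave. Here $\rho,\mu>0$ and $\kappa_x,\kappa_y,\kappa_{xy}\ge1$.
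\item The function $\Psi$ is bounded below.
\end{enumerate}
\end{assum}

The conditions $\kappa_x,\kappa_y,\kappa_{xy}\ge1$ can always be met by enlarging the block constants. The problems in \cite{cmz} satisfy Assumption~\ref{as} with $L_x=L_y=L_{xy}=\rho=L$, which gives $\K=1+3\sqrt\kappa$.

Let $y^*(x)$ be the unique maximizer defining $\Phi(x)$. In accordance with Danskin's theorem, write $\nabla\Phi(x)=\nabla_1f(x,y^*(x))$. We call $x$ \emph{$\epsilon$-critical} if
\[
\mathcal S(x):=\mathrm{dist}\big(0,\nabla\Phi(x)+\partial g(x)\big)\le\epsilon,
\]
and critical if $\mathcal S(x)=0$. The criterion of \cite{cmz} is the norm of $G(x)=\eta^{-1}(x-\prox{\eta g}(x-\eta\nabla\Phi(x)))$. We have $\|G(x)\|\le\mathcal S(x)$ for every $\eta>0$, because $x=\prox{\eta g}(x+\eta\xi)$ for all $\xi\in\partial g(x)$ and the proximal mapping is nonexpansive.

\textbf{Normalization.} In the variables $\sqrt\rho\,x$ and $\sqrt\mu\,y$, both moduli equal $1$ and the block constants are $(\kappa_x,\kappa_y,\kappa_{xy})$. Function values are unchanged and $\mathcal S$ is divided by $\sqrt\rho$. \emph{The algorithm, the propositions and all proofs are written with $\rho=\mu=1$.} The general bounds follow on replacing $\epsilon$ by $\epsilon/\sqrt\rho$. From now on, $\Oh$, $\Omega$ and $\Theta$ hide only absolute constants.

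We use the following standard facts.

\begin{proposition}\label{prop:basic}
Let items 1 and 2 of Assumption~\ref{as} hold. On $\mathcal X$, the map $y^*$ is $\kappa_{xy}$-Lipschitz and $\nabla\Phi$ is $(\kappa_x+\kappa_{xy}^2)$-Lipschitz. For every \emph{anchor} $s\in\R^{m_1}$, the function
\begin{equation}\label{eq:anchored}
f(x,y)+g(x)-h(y)+\|x-s\|^2
\end{equation}
has a unique saddle point $\hat z(s)=(\hat x(s),y^*(\hat x(s)))$. The point $\hat x(s)$ attains $E(s):=\min_x\{\Psi(x)+\|x-s\|^2\}$, and
\begin{equation}\label{eq:opt}
2(s-\hat x(s))-\nabla\Phi(\hat x(s))\in\partial g(\hat x(s)).
\end{equation}
\end{proposition}

Indeed, for $y=y^*(x)$ and $y'=y^*(x')$, the optimality conditions and strong concavity give $\|y-y'\|^2\le\inner{\nabla_2f(x,y')-\nabla_2f(x',y')}{y-y'}$. This yields both Lipschitz bounds. The remaining claims are the existence, uniqueness and optimality conditions of the saddle point of a strongly-convex-strongly-concave function.

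\section{Anchored Proximal Alternating GDA with Momentum}
The algorithm tracks $\hat z(s)$ while the anchor $s$ drifts toward the current primal iterate. Momentum is given to the player with the larger condition number, so we first put the players in a symmetric form.

\textbf{(Ordering the players):} Let $\tilde f=f+\frac12\|x\|^2+\frac12\|y\|^2$, $\tilde g=g+\frac12\|\cdot\|^2$ and $\tilde h=h+\frac12\|\cdot\|^2$. Set
\[
\begin{array}{llll}
(u,v)=(x,y), & (\varphi,r_1,r_2)=(\tilde f,\tilde g,\tilde h), & \lambda(s)=(2s,0), & \text{if }\kappa_x\ge\kappa_y,\\
(u,v)=(y,x), & (\varphi,r_1,r_2)=(-\tilde f,\tilde h,\tilde g), & \lambda(s)=(0,2s), & \text{otherwise}.
\end{array}
\]
We identify a pair $(u,v)$ with the corresponding pair $(x,y)$. Let $\kappa_u=\max\{\kappa_x,\kappa_y\}$ and $\kappa_v=\min\{\kappa_x,\kappa_y\}$. In both cases $\varphi(u,v)$ is convex-concave with block constants $(2\kappa_u,2\kappa_v,\kappa_{xy})$, and $r_1,r_2$ are $1$-strongly convex. For $\lambda=(\lambda^u,\lambda^v)$ define
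\[
H(u,v)=\varphi(u,v)+r_1(u)-r_2(v),\qquad H_\lambda(u,v)=H(u,v)-\inner{\lambda^u}{u}+\inner{\lambda^v}{v}.
\]
Up to sign and an additive constant, $H_{\lambda(s)}$ is the function \eqref{eq:anchored}. Its saddle point is therefore $\hat z(s)$.

\textbf{(Block update):} Each player moves by $n$ steps of the accelerated dual averaging method \cite{nesterov,tseng}. Given a smooth $\phi$, a convex $\psi$, a point $z_0\in\dom\psi$ and $P>0$, let
\[
a_k=\frac{2k}{n(n+1)},\qquad A_k=\sum_{i\le k}a_i,\qquad \tau_k=\frac{a_k}{A_k}=\frac2{k+1},\qquad \bar z_0=z_0.
\]
For $k=1,\dots,n$ compute
\[
\left\{\begin{aligned}
\tilde z_k&=(1-\tau_k)\bar z_{k-1}+\tau_kz_{k-1},\\
z_k&=\argmin_z\Big\{\sum_{i\le k}a_i\inner{\nabla\phi(\tilde z_i)}{z}+A_k\psi(z)+\frac{(1+A_k)P}{4}\|z-z_0\|^2\Big\},\\
\bar z_k&=(1-\tau_k)\bar z_{k-1}+\tau_kz_k.
\end{aligned}\right.
\]
We write $\AG(\phi,\psi,z_0,P)=(\bar z_n,z_n)$. When $n=1$, both outputs equal the proximal gradient step $\prox{\psi/P}(z_0-\nabla\phi(z_0)/P)$.

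\textbf{(Parameters):} For an integer $n\ge1$, let
\begin{equation}\label{eq:param}
q=1+\frac{48\kappa_v}{n^2},\qquad
\theta=\min\Big\{1,\frac{n\sqrt q}{4\sqrt{\kappa_u}},\frac{q}{7\kappa_{xy}}\Big\},\qquad
\delta=\frac{\theta}{2q+\theta},\qquad \beta=\frac{\delta}{48}.
\end{equation}
Given starting points $x^\ini\in\mathcal X$ and $y^\ini$, let $x_0=\prox{g}(x^\ini)$, $y_0=\prox{h}(y^\ini)$ and
\[
\Delta=\Psi(x^\ini)-\inf\Psi,\qquad R_0=\big\|\nabla f(x_0,y_0)+(x_0-x^\ini,\,y_0-y^\ini)\big\|.
\]
The residual $R_0$ is computable, and the algorithm does not need to know $\Delta$.

\begin{algorithm}[ht]
\caption{Anchored Proximal Alternating GDA with Momentum (anchored-AltGDAm)}\label{alg}
\textbf{Input:} $x^\ini$, $y^\ini$, an integer $n$, anchor stepsizes $\beta_t\in\{0,\beta\}$.\\
\textbf{Notation:} $z_t=(\zeta_t,v_t)$ is the pair $(x_t,y_t)$ written in the order $(u,v)$.\\
\textbf{Initialize:} $s_0=x^\ini$, $u_0=\zeta_0$, $b_0=\nabla_v\varphi(z_0)+v_0-v^\ini$, $e_0=3R_0$.\\
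\textbf{For} $t=0,1,2,\dots$, with $\lambda_t=\lambda(s_t)$ and $\psi_t(v)=r_2(v)+(1-\theta)\big(\inner{b_t}{v}-\frac12\|v\|^2\big)-\theta\inner{\lambda_t^v}{v}$:
\begin{align*}
\tilde u_t&=(1-\theta)u_t+\theta\zeta_t,\\
(\tilde v_t,\ \cdot\ )&=\AG\big(-\varphi(\tilde u_t,\cdot),\ \psi_t,\ v_t,\ q/3\big), &&\text{(prediction)}\\
(\bar\zeta_t,\zeta_{t+1})&=\AG\big(\varphi((1-\theta)u_t+\theta\,\cdot\,,\tilde v_t),\ \theta r_1-\theta\inner{\lambda_t^u}{\cdot},\ \zeta_t,\ q\big), &&\text{(descent)}\\
u_{t+1}&=(1-\theta)u_t+\theta\bar\zeta_t,\\
(\bar v_t,v_{t+1})&=\AG\big(-\varphi(u_{t+1},\cdot),\ \psi_t,\ v_t,\ q\big), &&\text{(ascent)}\\
b_{t+1}&=(1-\theta)b_t-\theta\lambda_t^v+(q+\theta)v_{t+1}-qv_t,\\
s_{t+1}&=s_t+\beta_t(x_t-s_t), &&\text{(anchor)}\\
e_{t+1}&=(1-\delta/2)e_t+12\|s_{t+1}-s_t\|. &&\text{(error bound)}
\end{align*}
\end{algorithm}

Algorithm~\ref{alg} lists the updates. The pair $(u_t,\zeta_t)$ carries Nesterov's momentum. The vector $b_t$ is the linear coefficient of a concave quadratic upper model of $H(u_t,\cdot)$, and it acts as a negative momentum on $v$. Each minimization inside $\AG$ is one proximal mapping of $g$ or $h$. Hence an iteration costs $3n$ partial gradients and $3n$ proximal mappings, and all gradients are evaluated in $\mathcal X\times\mathcal Y$. For $n=1$ there is no inner loop.

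\section{Convergence and Computation Complexity of Anchored-AltGDAm}
We begin with the guarantee for one block update. It says that $n$ accelerated steps behave like one proximal step whose stepsize is of order $n^2$ times the usual one.

\begin{proposition}\label{prop:block}
Let $\psi$ be proper, closed and $\nu$-strongly convex. Let $\phi$ be convex and $\ell$-smooth on $\dom\psi$, let $F=\phi+\psi$, and let $P\ge8\ell/n^2$. Then $(\bar z,z^+)=\AG(\phi,\psi,z_0,P)$ satisfies, for all $z\in\dom\psi$,
\begin{equation}\label{eq:block}
F(\bar z)-F(z)\le\frac P2\|z-z_0\|^2-\frac{P+\nu}2\|z-z^+\|^2-\frac P4\|\bar z-z_0\|^2.
\end{equation}
\end{proposition}

The last term of \eqref{eq:block} pays for the interaction between the players. To handle the moving anchor we borrow a viewpoint from \cite{cmz}: fix one target problem and regard all past updates as inexact updates for that problem.

\begin{proposition}\label{prop:step}
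Let items 1 and 2 of Assumption~\ref{as} hold. For every $s\in\R^{m_1}$ there are numbers $V_t(s)\ge\|z_t-\hat z(s)\|^2$ such that, for all $t\ge0$,
\begin{equation}\label{eq:step}
V_{t+1}(s)\le(1-\delta)V_t(s)+32\delta\|s_t-s\|^2,\qquad V_0(s)\le5\big(R_0+2\|s-s_0\|\big)^2.
\end{equation}
\end{proposition}

Taking $s$ to be the current anchor shows that the scalar $e_t$ certifies the tracking error.

\begin{proposition}\label{prop:track}
Under the conditions of Proposition~\ref{prop:step}, $\|z_t-\hat z(s_t)\|\le e_t$ for all $t\ge0$.
\end{proposition}

The anchor update is therefore a gradient step on the envelope $E$ with a controlled error. This gives a decreasing potential.

\begin{coro}\label{coro}
Let Assumption~\ref{as} hold and put $d_t=\|x_t-s_t\|$. Whenever $\beta_t=\beta$,
\begin{equation}\label{eq:descent}
E(s_{t+1})+\tfrac18e_{t+1}^2\le E(s_t)+\tfrac18e_t^2-\tfrac\beta5(d_t+e_t)^2.
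\end{equation}
If $\beta_t=\beta$ for all $t$, then $d_t$, $e_t$, $\|x_{t+1}-x_t\|$ and $\|y_t-y^*(x_t)\|$ tend to zero.
\end{coro}

To reach a prescribed accuracy $\epsilon$, we hold the anchor still at the beginning and at the end of the run. Let $\eta=1/(\kappa_x+\kappa_{xy}^2+2)$ and define the following times, which are observed during the run:
\[
T_0=\min\{t:e_t\le\epsilon\},\qquad T_1=\min\{t\ge T_0:d_t+e_t\le\epsilon/4\},\qquad T=\min\{t\ge T_1:e_t\le\eta\epsilon/12\}.
\]
The stepsizes and the output are
\begin{equation}\label{eq:schedule}
\beta_t=\begin{cases}\beta,&T_0\le t<T_1,\\0,&\text{otherwise},\end{cases}\qquad
x^\out=\prox{\eta g}\big(x_T-\eta\nabla_1f(x_T,y_T)-2\eta(x_T-s_T)\big).
\end{equation}

\begin{thm}[Global convergence and complexity]\label{thm:upper}
Let Assumption~\ref{as} hold, and run Algorithm~\ref{alg} on the normalized problem with the parameters \eqref{eq:param}.
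\begin{enumerate}
\item If $\beta_t=\beta$ for all $t$ and $\Psi$ has compact sublevel sets, then $\{x_t\}$ is bounded and all its limit points are critical.
\item Let $n=\lceil(L_xL_y/L_{xy}^2)^{1/4}\rceil$ and use \eqref{eq:schedule} with accuracy $\epsilon/\sqrt\rho$. Then the output, in the original variables, is $\epsilon$-critical. The total number of gradient and proximal evaluations is
\[
\Oh\Big(\K\,\frac{\rho\Delta}{\epsilon^2}+\K\Lambda\Big),\qquad\text{where }\Lambda=\log\Big(2+\kappa_x+\kappa_{xy}+\frac{\sqrt\rho R_0}{\epsilon}\Big).
\]
\end{enumerate}
\end{thm}

\textbf{Remark 1.} For an $L$-smooth $f$ we may take $L_x=L_y=L_{xy}=L$. Then $n=1$, the algorithm is single-loop, and its leading complexity is $\Oh(\sqrt{\kappa L\rho}\,\Delta\epsilon^{-2})$. The choice $\rho=L$ is always valid and gives $\Oh(\sqrt\kappa L\Delta\epsilon^{-2})$ for the whole problem class of \cite{cmz}. For $\rho<L$, the bound improves on the single-loop bound of \cite{zxs} by the factor $\sqrt{L/\rho}$.

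\section{Optimality of the Computation Complexity}\label{sec:lower}
In this section $g=h=0$. A \emph{deterministic first-order algorithm} receives $f$ and $\nabla f$ at each query point. Its queries and its output are arbitrary functions of the earlier answers. As usual, the dimension of a hard instance may depend on the parameters.

Suppose that each coordinate of a differentiable function is assigned a \emph{level} in $\{1,\dots,N\}$. We call the function a \emph{chain} if, for every $k\ge0$, its gradient is supported on levels at most $k+1$ at every point supported on levels at most $k$. Our hard instances are built from many copies of the following object.

\begin{definition}\label{def:link}
A \emph{link of length $N$} is a differentiable function $w(x,y)$, together with vectors $p,p',o$ of norm at most $3$ in the $x$-space, such that:
\begin{enumerate}
\item[(L1)] $w$ is $3$-weakly convex in $x$ and concave in $y$, with block constants $(\Oh(\kappa_x),\ \kappa_y-1,\ \Oh(\kappa_{xy}))$.
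\item[(L2)] $\inner po=\inner{p'}o=1$. The function $Q(x)=\max_y\{w(x,y)-\frac12\|y\|^2\}$ is convex, $Q(to)=0$ for all $t\ge0$, and $Q(x)\ge c\,\inner{p-p'}{x}_+^2$ for all $x$, where $c=1/700$.
\item[(L3)] $w$ is a chain with $N$ levels and $\nabla w(0)=0$. The vector $p$ is supported on level $1$, and $p'$ is supported on level $N$.
\end{enumerate}
\end{definition}

By (L2), a link is penalized when its output $\inner{p'}x$ lags behind its input $\inner px$. By (L3), reaching the output takes $N$ queries.

\begin{proposition}\label{prop:link}
For all $\kappa_x,\kappa_y,\kappa_{xy}\ge1$ there is a link of length $\Omega(\K)$. If $\kappa_x\ge\kappa_y$, it can be chosen convex in $x$ and with $\|o\|=1$.
\end{proposition}

Quadratic links give the first three terms of $\K$. For the fourth, consider the coupling $\sum_jy_j(x_{j-n}-x_j)$. Its norm is at most $2$, but on slowly varying vectors it acts like $n$ times a nearest-neighbor coupling. It would give a link that is $n$ times longer, except that its gradient reveals $n$ new coordinates per query. To cancel this leak, let $\sigma(t)=\frac12t_+^2$ and replace each term by $\chi(x_{j-n}-x_j,\,y_{j-n}-y_j,\,x_j,\,y_j)$, where
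\begin{equation}\label{eq:chi}
\chi(a,b,x,y)=ay+\tfrac12b^2+\sigma(a-b-x)-2\sigma(a-b)-\sigma(b-a-y)+\sigma(b-a).
\end{equation}
The added terms violate convexity-concavity only through the differences $a$ and $b$. This can be repaired by separate quadratics in $x$ and in $y$, which increase $L_x$ and $L_y$ but leave $L_{xy}$ unchanged.

Joining links by nonconvex gates gives the lower bound.

\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\rho,\mu,\epsilon>0$, $\kappa_x,\kappa_y,\kappa_{xy}\ge1$ and $\rho\Delta\ge C\epsilon^2$. For every deterministic first-order algorithm that makes at most $\K\rho\Delta/(C\epsilon^2)$ queries, there is an $f$ satisfying Assumption~\ref{as}, with
\[
\Phi(0)-\inf\Phi\le\Delta,\qquad \nabla_2f(0,0)=0,\qquad \|\nabla_1f(0,0)\|\le C\epsilon,
\]
on which the output $x$ of the algorithm satisfies $\|\nabla\Phi(x)\|>\epsilon$.
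\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:lower} thus agree up to an absolute constant once $\rho\Delta\epsilon^{-2}\ge C\Lambda$. Joining the links by convex terms instead settles the strongly convex case.

\begin{thm}[Strongly convex case]\label{thm:scsc}
Consider the functions $f$ that are $1$-strongly convex in $x$ and $1$-strongly concave in $y$, with block constants $(\kappa_x,\kappa_y,\kappa_{xy})$. Let $z^*$ denote the saddle point. Suppose that $\kappa_x,\kappa_y,\kappa_{xy}$ and $1/\epsilon$ exceed a sufficiently large absolute constant. Then the optimal worst-case number of queries for a deterministic first-order algorithm to find $z$ with $\|z-z^*\|\le\epsilon\|\nabla f(0)\|$ is $\Theta(\K\log(1/\epsilon))$.
\end{thm}

For example, if $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, the coefficient of $\log(1/\epsilon)$ is of order $\kappa^{3/4}$. For bilinear couplings it is of order $\kappa^{1/2}$ \cite{kgr,jst}.

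\section{Conclusion}
We gave a proximal AltGDA algorithm for regularized nonconvex-strongly-concave problems with leading complexity $\Oh(\K\rho\Delta\epsilon^{-2})$, and we showed that no deterministic first-order algorithm has a better order. Three questions remain. The lower bounds do not cover randomized algorithms. When $L_{xy}^2<\rho\mu$, the upper bound applies after enlarging $L_{xy}$, but we do not claim that it is optimal. When $L_{xy}^2<L_xL_y$, our optimal method uses inner loops of fixed length, and we do not know whether they can be avoided.

\begin{thebibliography}{99}
\bibitem{sinha} A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. \emph{ICLR}, 2018.
\bibitem{lin-gda} T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.
\bibitem{bot} R. I. Bo\c{t} and A. B\"ohm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. \emph{SIAM J. Optim.}, 2023.
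\bibitem{cmz} Z. Chen, S. Ma and Y. Zhou. Accelerated proximal alternating gradient-descent-ascent for nonconvex minimax machine learning. arXiv:2112.11663, 2021.
\bibitem{zhang-ncsc} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash and N. He. The complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI}, 2021.
\bibitem{li-lower} H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.
\bibitem{wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229, 2026.
\bibitem{lin-near} T. Lin, C. Jin and M. I. Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.
\bibitem{zxs} M. Zhang, Z. Xu and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.
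\bibitem{zhz} J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Math. Program.}, 2022.
\bibitem{kgr} D. Kovalev, A. Gasnikov and P. Richt\'arik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. \emph{NeurIPS}, 2022.
\bibitem{jst} Y. Jin, A. Sidford and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. \emph{COLT}, 2022.
\bibitem{wl} Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. \emph{NeurIPS}, 2020.
\bibitem{yang} J. Yang, A. Orvieto, A. Lucchi and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. \emph{AISTATS}, 2022.
\bibitem{kg} D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. \emph{NeurIPS}, 2022.
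\bibitem{kmz} S. Ke, S. Mei and J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.
\bibitem{smoothed} J. Zhang, P. Xiao, R. Sun and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. \emph{NeurIPS}, 2020.
\bibitem{sapd} X. Zhang, N. S. Aybat and M. G\"urb\"uzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. \emph{NeurIPS}, 2022.
\bibitem{diag} K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Efficient algorithms for smooth minimax optimization. \emph{NeurIPS}, 2019.
\bibitem{nemirovski} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 2004.
\bibitem{lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 2016.
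\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{carmon2} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math. Program.}, 2021.
\bibitem{nesterov} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 2005.
\bibitem{tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:block}}
Let $\hat\psi=\psi+\frac P4\|\cdot-z_0\|^2$, and let $l_i\le\phi$ be the linearization of $\phi$ at $\tilde z_i$. For $k\ge0$, the point $z_k$ minimizes the $\frac P2$-strongly convex function
\[
m_k(z)=\frac P4\|z-z_0\|^2+\sum_{i\le k}a_i(l_i+\hat\psi)(z).
\]
We show by induction that $m_k(z_k)\ge A_k(\phi+\hat\psi)(\bar z_k)$. Both sides vanish for $k=0$. For $k\ge1$,
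\begin{align*}
m_k(z_k)&\overset{(i)}{\ge}m_{k-1}(z_{k-1})+\frac P4\|z_k-z_{k-1}\|^2+a_k(l_k+\hat\psi)(z_k)\\
&\overset{(ii)}{\ge}A_k(l_k+\hat\psi)(\bar z_k)+\frac{P}{4\tau_k^2}\|\bar z_k-\tilde z_k\|^2
\overset{(iii)}{\ge}A_k(\phi+\hat\psi)(\bar z_k).
\end{align*}
Here (i) is the strong convexity of $m_{k-1}$. Step (ii) uses the induction hypothesis, $\phi\ge l_k$, the convexity of $\hat\psi$ and $\bar z_k-\tilde z_k=\tau_k(z_k-z_{k-1})$. Step (iii) uses $\ell$-smoothness together with $2\ell A_k\tau_k^2\le8\ell/n^2\le P$.

Since $A_n=1$, the function $m_n$ is $(P+\nu)$-strongly convex and $m_n\le F+\frac P2\|\cdot-z_0\|^2$. Hence
\[
F(\bar z_n)+\frac P4\|\bar z_n-z_0\|^2\le m_n(z_n)\le F(z)+\frac P2\|z-z_0\|^2-\frac{P+\nu}2\|z-z_n\|^2,
\]
which is \eqref{eq:block}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:step}}
The smooth parts of the three block updates have smoothness constants $2\kappa_v$, $2\theta^2\kappa_u$ and $2\kappa_v$. The other parts are $\theta$-strongly convex. By \eqref{eq:param}, $q/3\ge16\kappa_v/n^2$ and $q\ge16\theta^2\kappa_u/n^2$. Thus Proposition~\ref{prop:block} applies to all three updates with $\nu=\theta$. Write
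\[
B(z;z',z'')=\frac q2\|z-z'\|^2-\frac{q+\theta}2\|z-z''\|^2,\qquad \varrho_t=\|\bar\zeta_t-\zeta_t\|.
\]

\emph{Step 1: an upper model.} We construct functions $M_t(v)=\mathrm{const}+\inner{b_t}{v}-\frac12\|v\|^2$ such that $H(u_t,\cdot)\le M_t$.

The definition of $(x_0,y_0)$ gives $u^\ini\in\partial r_1(u_0)$ and $v^\ini\in\partial r_2(v_0)$. By strong concavity we may take
\[
M_0(v)=H(z_0)+\inner{\nabla_v\varphi(z_0)-v^\ini}{v-v_0}-\tfrac12\|v-v_0\|^2,
\]
whose linear coefficient is $b_0$.

Given $M_t$, let $F_0=-\varphi(\tilde u_t,\cdot)+\psi_t$ and $F_1=-\varphi(u_{t+1},\cdot)+\psi_t$. Apply \eqref{eq:block} to the prediction at the test point $\bar v_t$, and to the ascent at any $v\in\dom r_2$:
\begin{align*}
F_0(\tilde v_t)-F_0(\bar v_t)&\le\frac q6\|\bar v_t-v_t\|^2-\frac q{12}\|\tilde v_t-v_t\|^2,\\
F_1(\bar v_t)-F_1(v)&\le B(v;v_t,v_{t+1})-\frac q4\|\bar v_t-v_t\|^2.
\end{align*}
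Since $\|u_{t+1}-\tilde u_t\|=\theta\varrho_t$, the function $F_1-F_0$ is $\kappa_{xy}\theta\varrho_t$-Lipschitz on $\dom r_2$. Adding the two inequalities gives
\begin{align}
F_1(\tilde v_t)-F_1(v)&\le B(v;v_t,v_{t+1})-\frac q{24}\|\tilde v_t-\bar v_t\|^2+\kappa_{xy}\theta\varrho_t\|\tilde v_t-\bar v_t\|\nonumber\\
&\le B(v;v_t,v_{t+1})+\frac{6\kappa_{xy}^2\theta^2}{q}\varrho_t^2\le B(v;v_t,v_{t+1})+\frac q8\varrho_t^2,\label{eq:pc}
\end{align}
where the last step uses $7\kappa_{xy}\theta\le q$. Up to an additive constant, $F_1(v)=-H(u_{t+1},v)+(1-\theta)M_t(v)-\theta\inner{\lambda_t^v}{v}$. So \eqref{eq:pc} states that $H(u_{t+1},\cdot)\le M_{t+1}$, where
\begin{equation}\label{eq:model}
M_{t+1}(v):=(1-\theta)\big[M_t(v)-M_t(\tilde v_t)\big]+H(u_{t+1},\tilde v_t)+\theta\inner{\lambda_t^v}{\tilde v_t-v}+B(v;v_t,v_{t+1})+\frac q8\varrho_t^2.
\end{equation}
The quadratic part of $M_{t+1}$ is $-\frac12\|v\|^2$ and its linear coefficient is $b_{t+1}$, as required.

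\emph{Step 2: the descent update.} Apply \eqref{eq:block} to the descent at any $u\in\dom r_1$. Using the convexity of $\varphi(\cdot,\tilde v_t)$ and of $r_1$, and then $H(u_t,\tilde v_t)\le M_t(\tilde v_t)$, we get
\begin{equation}\label{eq:ustep}
H(u_{t+1},\tilde v_t)\le(1-\theta)M_t(\tilde v_t)+\theta H(u,\tilde v_t)+\theta\inner{\lambda_t^u}{\bar\zeta_t-u}+B(u;\zeta_t,\zeta_{t+1})-\frac q4\varrho_t^2.
\end{equation}
Applying \eqref{eq:block} to the same update at the test point $\bar\zeta_t$ gives
\begin{equation}\label{eq:close}
\|\bar\zeta_t-\zeta_{t+1}\|^2\le\tfrac12\varrho_t^2.
\end{equation}
Substituting \eqref{eq:ustep} into \eqref{eq:model} yields, with $z=(u,v)$,
\begin{equation}\label{eq:combined}
M_{t+1}(v)\le(1-\theta)M_t(v)+\theta H(u,\tilde v_t)+\theta\inner{\lambda_t}{(\bar\zeta_t,\tilde v_t)-z}+B(z;z_t,z_{t+1})-\frac q8\varrho_t^2.
\end{equation}

\emph{Step 3: contraction.} Now let $\lambda=\lambda(s)$ and $z=(u,v)=\hat z(s)$. Define
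\[
\Gamma_t=M_t(v)-H(z)-\inner{\lambda^u}{u_t-u}.
\]
Then $\Gamma_t\ge H_\lambda(u_t,v)-H_\lambda(u,v)\ge0$. Since $v$ maximizes the $1$-strongly concave function $H_\lambda(u,\cdot)$,
\[
H(u,\tilde v_t)\le H(z)-\inner{\lambda^v}{\tilde v_t-v}-\tfrac12\|\tilde v_t-v\|^2.
\]
Also $u_{t+1}-u=(1-\theta)(u_t-u)+\theta(\bar\zeta_t-u)$. With $\xi=\lambda_t-\lambda$, inequality \eqref{eq:combined} therefore gives
\[
\Gamma_{t+1}\le(1-\theta)\Gamma_t+\theta\inner{\xi^u}{\bar\zeta_t-u}+\theta\inner{\xi^v}{\tilde v_t-v}-\frac\theta2\|\tilde v_t-v\|^2+B(z;z_t,z_{t+1})-\frac q8\varrho_t^2.
\]
By Young's inequality and \eqref{eq:close},
\[
\inner{\xi^v}{\tilde v_t-v}\le\tfrac12\|\xi^v\|^2+\tfrac12\|\tilde v_t-v\|^2,\qquad
\inner{\xi^u}{\bar\zeta_t-u}\le2\|\xi^u\|^2+\tfrac18\varrho_t^2+\tfrac14\|\zeta_{t+1}-u\|^2.
\]
As $\theta\le1\le q$, it follows that
\[
\Gamma_{t+1}+\frac{2q+\theta}4\|z_{t+1}-z\|^2\le(1-\theta)\Gamma_t+\frac q2\|z_t-z\|^2+2\theta\|\xi\|^2.
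\]
Set $V_t(s)=\|z_t-z\|^2+\frac4{2q+\theta}\Gamma_t$. Since $\delta\le\theta$ and $\|\xi\|=2\|s_t-s\|$, we obtain the recursion in \eqref{eq:step}.

\emph{Step 4: the initial value.} Let $\omega^u=\nabla_u\varphi(z_0)+u^\ini-\lambda^u$ and $\omega^v=\nabla_v\varphi(z_0)-v^\ini+\lambda^v$. These are a subgradient in $u$ and a supergradient in $v$ of $H_\lambda$ at $z_0$. The norm $R=\|(\omega^u,\omega^v)\|$ equals $R_0$ when $s=s_0$, so in general $R\le R_0+2\|s-s_0\|$. We have
\begin{align*}
\Gamma_0&=H_\lambda(z_0)-H_\lambda(z)+\inner{\omega^v}{v-v_0}-\tfrac12\|v-v_0\|^2,\\
H_\lambda(z)&\ge H_\lambda(u,v_0)\ge H_\lambda(z_0)+\inner{\omega^u}{u-u_0}+\tfrac12\|u-u_0\|^2.
\end{align*}
Hence $0\le\Gamma_0\le R\|z-z_0\|-\frac12\|z-z_0\|^2$. This gives $\|z-z_0\|\le2R$ and $\Gamma_0\le R^2/2$, so $V_0(s)\le5R^2$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:track}}
Fix $t$. Let $\gamma=1-\delta/2\ge\sqrt{1-\delta}$ and $l_k=\|s_{k+1}-s_k\|$. Unrolling \eqref{eq:step} with $s=s_t$ and taking square roots gives
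\[
\|z_t-\hat z(s_t)\|\le\sqrt5\,\gamma^t\Big(R_0+2\sum_{k<t}l_k\Big)+\sqrt{32}\,\Big[\sum_{j<t}\delta(1-\delta)^{t-1-j}\Big(\sum_{k=j}^{t-1}l_k\Big)^2\Big]^{1/2}.
\]
By Minkowski's inequality, the last square root is at most
\[
\sum_{k<t}l_k\Big[\sum_{j\le k}\delta(1-\delta)^{t-1-j}\Big]^{1/2}\le\sum_{k<t}\gamma^{t-1-k}l_k.
\]
Since $\sqrt5\le3$ and $2\sqrt5+\sqrt{32}\le12$, we conclude that $\|z_t-\hat z(s_t)\|\le3\gamma^tR_0+12\sum_{k<t}\gamma^{t-1-k}l_k=e_t$.\hfill$\square$

\section{Proof of Corollary~\ref{coro}}
Let $\hat x_t=\hat x(s_t)$. Use $\hat x_t$ as a candidate in the definition of $E(s_{t+1})$ and apply Proposition~\ref{prop:track}:
\[
E(s_{t+1})-E(s_t)\le-2\beta\inner{\hat x_t-s_t}{x_t-s_t}+\beta^2d_t^2\le-2\beta d_t^2+2\beta e_td_t+\beta^2d_t^2\le-\beta d_t^2+2\beta e_t^2.
\]
The last step uses $2e_td_t\le\frac12d_t^2+2e_t^2$ and $\beta\le\frac12$.

Next, $e_{t+1}=(1-\frac\delta2)e_t+\frac\delta2\cdot\frac{d_t}2$. By convexity of the square and $\delta=48\beta$,
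\[
\tfrac18(e_{t+1}^2-e_t^2)\le-3\beta e_t^2+\tfrac34\beta d_t^2.
\]
The sum of the two bounds is $-\beta(\frac14d_t^2+e_t^2)\le-\frac\beta5(d_t+e_t)^2$. This proves \eqref{eq:descent}.

If $\beta_t=\beta$ for all $t$, then $E\ge\inf\Psi$ implies $\sum_t(d_t+e_t)^2<\infty$. The remaining limits follow from $\|x_{t+1}-x_t\|\le d_{t+1}+d_t$ and $\|y_t-y^*(x_t)\|\le(1+\kappa_{xy})e_t$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}
\emph{Limit points.} By \eqref{eq:descent}, $\Psi(\hat x_t)\le E(s_t)\le\Psi(x^\ini)+e_0^2/8$. So $\{\hat x_t\}$ lies in a compact subset of $\mathcal X$. By Corollary~\ref{coro}, $x_t-\hat x_t\to0$ and $s_t-\hat x_t\to0$. Hence $\{x_t\}$ is bounded and has the same limit points as $\{\hat x_t\}$. The graph of $\partial g$ is closed and $\nabla\Phi$ is continuous on $\mathcal X$. Passing to the limit in \eqref{eq:opt} shows that each limit point is critical.

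\emph{Number of iterations.} While the anchor is fixed, $e_t$ shrinks by the factor $1-\delta/2$ per iteration. Therefore
\[
T_0\le1+\frac2\delta\log\Big(1+\frac{3R_0}\epsilon\Big).
\]
At time $T_0$, the potential in \eqref{eq:descent} is at most $\Psi(x^\ini)+\epsilon^2/8$. It never falls below $\inf\Psi$, and it drops by at least $\beta\epsilon^2/80$ at each $t\in[T_0,T_1)$. Finally, $e_{T_1}\le\epsilon/4$. Thus
\[
T_1-T_0\le\frac{80}{\beta}\Big(\frac{\Delta}{\epsilon^2}+\frac18\Big),\qquad T-T_1\le1+\frac2\delta\log\frac3\eta,
\]
and so $T=\Oh(\delta^{-1}(\Delta\epsilon^{-2}+\Lambda))$.

\emph{Number of evaluations.} Each iteration costs $\Oh(n)$ evaluations. By \eqref{eq:param}, $\kappa_v\le\sqrt{\kappa_x\kappa_y}$ and $\kappa_{xy}\ge1$,
\begin{equation}\label{eq:cost}
\frac n\delta=n+2\max\{nq,\ 4\sqrt{q\kappa_u},\ 7n\kappa_{xy}\}=\Oh\Big(\sqrt{\kappa_u}+\frac{\sqrt{\kappa_x\kappa_y}}n+n\kappa_{xy}\Big).
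\end{equation}
The chosen $n$ equals $\lceil(\kappa_x\kappa_y)^{1/4}/\sqrt{\kappa_{xy}}\rceil$, so the right side is $\Oh(\K)$.

\emph{Accuracy of the output.} Let $s=s_T=s_{T_1}$ and $\hat x=\hat x(s)$. Then $\|\hat x-s\|\le d_{T_1}+e_{T_1}\le\epsilon/4$.

The map $F(x,y)=\nabla_1f(x,y)+2(x-s)$ and the map $\nabla\Phi$ are both $\eta^{-1}$-Lipschitz. Moreover $F(\hat z(s))=\nabla\Phi(\hat x)+2(\hat x-s)$, so \eqref{eq:opt} gives $\hat x=\prox{\eta g}(\hat x-\eta F(\hat z(s)))$. By nonexpansiveness and Proposition~\ref{prop:track}, $\|x^\out-\hat x\|\le2e_T$ and $\|x^\out-x_T\|\le3e_T$. Since $\eta^{-1}(x_T-x^\out)-F(x_T,y_T)\in\partial g(x^\out)$,
\begin{align*}
\mathcal S(x^\out)&\le\frac{\|x_T-x^\out\|}\eta+\|F(x_T,y_T)-F(\hat z(s))\|+\|\nabla\Phi(x^\out)-\nabla\Phi(\hat x)\|+2\|\hat x-s\|\\
&\le\frac{6e_T}\eta+\frac\epsilon2\le\epsilon.
\end{align*}
This completes the proof.\hfill$\square$

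\section{Proof of Proposition~\ref{prop:link}}
For an integer $N\ge1$, let $m=5N$. Give the index $j\in\{1,\dots,m\}$ the level $\min\{N,\max\{1,j-2N\}\}$. Unless stated otherwise, $x,y\in\R^m$, the coordinates $x_j,y_j$ have the level of $j$, and $o=\mathbf 1/\sqrt m$.

Let $(Dx)_j=x_j-x_{j+1}$ for $j<m$. Then $\|D\|\le2$ and $\max_jx_j-\min_jx_j\le\sqrt m\|Dx\|$. Let $\pi$ and $\pi'$ be $\frac5{2\sqrt m}$ times the indicator vectors of the first $2N$ and the last $2N$ indices. They are supported on levels $1$ and $N$ respectively. Each has squared norm $5/2$ and inner product $1$ with $\mathbf 1/\sqrt m$. The bound on $\max_jx_j-\min_jx_j$ gives
\begin{equation}\label{eq:poincare}
|\inner{\pi-\pi'}x|\le m\|Dx\|\ \text{ for all }x,\qquad \|y\|\le m\|Dy\|\ \text{ for all }y\perp\mathbf 1.
\end{equation}

\subsection{Three quadratic links}
\emph{Links 1 and 2.} Take $p=\pi$, $p'=\pi'$ and either
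\[
w=\frac{N^2}2\|Dx\|^2\ \text{ with }N=\lfloor\sqrt{\kappa_x}\rfloor,\qquad\text{or}\qquad w=N\sum_{j<m}y_j(Dx)_j\ \text{ with }N=\lfloor\kappa_{xy}\rfloor.
\]
Both functions are convex-concave and satisfy (L1). Only adjacent indices interact, which gives (L3). In both cases $Q=\frac{N^2}2\|Dx\|^2\ge\frac1{50}\inner{p-p'}x^2$ by \eqref{eq:poincare}, so (L2) holds.

\emph{Link 3.} Suppose $\kappa_y\ge201$, and let $N=\lfloor\sqrt{(\kappa_y-1)/200}\rfloor$. Here $x=(x_1,x_2)\in\R^2$, with levels $1$ and $N$. Take $p=(1,0)$, $p'=(0,1)$ and $o=(1,1)$. Let
\[
S=(I+2m^2D^\top D)^{-1},\qquad S_{11}=\pi^\top S\pi=\pi'^\top S\pi',\qquad S_{12}=\pi^\top S\pi'.
\]
The matrix $S$ fixes $\mathbf 1$, and by \eqref{eq:poincare} it has norm at most $1/3$ on $\mathbf 1^\perp$. The projections of $\pi,\pi'$ onto $\mathbf 1^\perp$ have squared norm $3/2$. Hence $\frac12\le S_{12}\le S_{11}\le\frac52$. Define
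\[
w=x_1\inner\pi y-x_2\inner{\pi'}y-m^2\|Dy\|^2-\tfrac12(S_{11}-S_{12})\|x\|^2.
\]
Its block constants are at most $(2,\ 200N^2,\ 3)$, so (L1) holds. Only equal or adjacent levels interact, so (L3) holds. Maximizing over $y$ gives $Q=\frac12S_{12}(x_1-x_2)^2$, so (L2) holds.

\subsection{The nonquadratic coupling}
Let $1\le n\le N$. For $n<j\le m$ put $a_j=x_{j-n}-x_j$ and $b_j=y_{j-n}-y_j$. With $\chi$ from \eqref{eq:chi}, define
\[
W(x,y)=\sum_{j>n}\chi(a_j,b_j,x_j,y_j)+2n^2\big(\|Dx\|^2-\|Dy\|^2\big).
\]

\begin{lemma}\label{lem:W}
There is an absolute constant $C_0\ge1$ such that the following hold.
\begin{enumerate}
\item $W$ is convex-concave with block constants $(C_0n^2,C_0n^2,C_0)$.
\item $\nabla W(0)=0$. If $x_j=y_j=0$ for all $j>k$, then $\partial_{x_j}W=\partial_{y_j}W=0$ for all $j>k+1$.
\item $W(t\mathbf 1,y)\le0$ for all $t\ge0$ and all $y$.
\item $W(x,y)\ge\sum_{j>n}y_ja_j-4n^2\|Dy\|^2$ for all $x$ and all $y\ge0$.
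\end{enumerate}
\end{lemma}

\begin{proof}
Each $a_j$ is a sum of $n$ consecutive entries of $Dx$, and each entry occurs in at most $n$ of these sums. By Cauchy--Schwarz,
\begin{equation}\label{eq:window}
n^2\|Dx\|^2-\sum_ja_j^2\ge0,\qquad n^2\|Dy\|^2-\sum_jb_j^2\ge0.
\end{equation}
These two expressions are nonnegative quadratic forms, so they are convex.

1) Fix $(b,y)$. The only terms of $\chi$ that are not convex in $(a,x)$ are $-2\sigma(a-b)-\sigma(b-a-y)$. Their sum depends on $a$ alone and has a $3$-Lipschitz derivative. So $\chi+2a^2$ is convex in $(a,x)$.

Now fix $(a,x)$. The only terms that are not concave in $(b,y)$ are $\frac12b^2+\sigma(a-b-x)+\sigma(b-a)$. Their sum depends on $b$ alone and has a $3$-Lipschitz derivative. So $\chi-2b^2$ is concave in $(b,y)$. Together with \eqref{eq:window}, this shows that $W$ is convex-concave.

The function $\chi$ is $\Oh(1)$-smooth and each coordinate occurs in at most two summands. Hence the sum of the $\chi$ terms is $\Oh(1)$-smooth. The remaining quadratic adds at most $16n^2$ to the first two block constants and nothing to the third.

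2) At a point $(a,b,0,0)$, direct differentiation gives
\[
\partial_a\chi=\partial_x\chi=-(a-b)_+,\qquad \partial_b\chi=b+(a-b)_+=a+(b-a)_+=\partial_y\chi.
\]
In particular $\nabla\chi(0)=0$, so $\nabla W(0)=0$. Let $j>k+1$. The derivatives of the $j$-th summand in $x_j$ and $y_j$ are $\partial_x\chi-\partial_a\chi$ and $\partial_y\chi-\partial_b\chi$. Both vanish because $x_j=y_j=0$. The only other summand that can contain $x_j$ or $y_j$ has index $j+n$, and all its arguments are zero. The quadratic part couples only adjacent indices, so it contributes nothing either.

3) If $a=0$ and $x\ge0$, then $\sigma(-b-x)\le\sigma(-b)$, so $\chi\le\frac12b^2+\sigma(b)\le b^2$. Now sum over $j$ and use \eqref{eq:window}.

4) If $y\ge0$, then $\sigma(b-a-y)\le\sigma(b-a)$, so $\chi\ge ay-(a-b)^2\ge ay-2a^2-2b^2$. Again sum over $j$ and use \eqref{eq:window}.
\end{proof}

\subsection{Completing the proof}
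Let $\nu=(\kappa_x\kappa_y)^{1/4}/\sqrt{\kappa_{xy}}$. The fourth term of $\K$ is $\K_4=\nu\kappa_{xy}=\sqrt{\kappa_x\kappa_y}/\nu$. Put $C_1=\sqrt{8C_0}$.

Suppose first that $\K_4\le C_1\max\{\sqrt{\kappa_x},\sqrt{\kappa_y},\kappa_{xy}\}$. Then one of Links 1--3 has length $\Omega(\K)$. Link 3 is not needed if $\kappa_y<201$ or $\kappa_y\le\kappa_x$.

Otherwise $\nu\ge C_1$ and $\sqrt{\kappa_x},\sqrt{\kappa_y}\ge C_1\nu$. In particular $\kappa_y\ge2$. Set
\[
n=\lceil\nu\rceil\le2\nu,\qquad \omega_x=\frac{\sqrt{\kappa_x}}n,\qquad \omega_y=\frac1n\sqrt{\frac{\kappa_y}{2C_0}},\qquad N=\lfloor n\omega_x\omega_y\rfloor,\qquad w(x,y)=W(\omega_xx,\omega_yy).
\]
Then $\omega_x,\omega_y\ge1$. Consequently $N\ge n$, $N\ge n\omega_y/2$ and $N=\Omega(\K_4)=\Omega(\K)$. By Lemma~\ref{lem:W}, $w$ is convex-concave with block constants at most $(C_0\kappa_x,\ \kappa_y/2,\ \sqrt{C_0}\kappa_{xy})$. This gives (L1) and the convexity of $Q$.

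To define $p$ and $p'$, let $(\tau_j)_{j\in\mathbb Z}$ be the trapezoid that equals $0$ for $j\le N$ and for $j\ge5N$, equals $1$ for $2N\le j\le4N$, and is linear on the two remaining intervals. For $1\le i\le m$ let
\[
p_i=\frac{\sqrt m}n(\tau_{i+n}-\tau_i)_+,\qquad p'_i=\frac{\sqrt m}n(\tau_i-\tau_{i+n})_+.
\]
Since $n\le N$, the vector $p$ is supported on $i<2N$ and $p'$ on $i>3N$. Together with item 2 of Lemma~\ref{lem:W}, this proves (L3). The entries of each vector are at most $\sqrt m/N$, and by telescoping they sum to $\sqrt m$. Hence $\inner po=\inner{p'}o=1$ and $\|p\|^2,\|p'\|^2\le5$.

Regard $\tau$ as a vector in $\R^m$. Then
\[
\sum_{j>n}\tau_j(x_{j-n}-x_j)=\frac n{\sqrt m}\inner{p-p'}x,\qquad \|D\tau\|^2=\frac2N,\qquad \|\tau\|^2\le5N.
\]
Take $y=t\tau$ with $t\ge0$ in the definition of $Q$. Item 4 of Lemma~\ref{lem:W} gives
\[
Q(x)\ge t\,\frac{n\omega_x\omega_y}{\sqrt m}\inner{p-p'}x-t^2\Big(\frac{8n^2\omega_y^2}N+\frac{5N}2\Big)\ge t\,\frac{n\omega_x\omega_y}{\sqrt{5N}}\inner{p-p'}x-35Nt^2.
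\]
Maximizing over $t\ge0$ and using $n\omega_x\omega_y\ge N$ yields $Q(x)\ge\frac1{700}\inner{p-p'}x_+^2$. In particular $Q\ge0$, and item 3 of Lemma~\ref{lem:W} then gives $Q(to)=0$ for $t\ge0$. This proves (L2).\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first record the resisting rotation argument of \cite{carmon}, applied separately to the two players.

\begin{lemma}\label{lem:rot}
Let $\bar f(x,y)$ be a chain with $K$ levels. For every deterministic first-order algorithm that makes fewer than $K$ queries, there are matrices $U_1,U_2$ with orthonormal columns such that, on the function $\bar f(U_1^\top x,U_2^\top y)$, the output $x$ has $U_1^\top x=0$ on level $K$.
\end{lemma}

\begin{proof}
Take each ambient dimension to exceed the corresponding dimension of $\bar f$ by $K$. Count the output as a query, and repeat it until there are $K$ queries. After the $k$-th query, choose the level-$k$ columns of $U_1$ to be orthonormal, orthogonal to its earlier columns, and orthogonal to the $x$-parts of the first $k$ queries. Choose those of $U_2$ in the same way, using the $y$-parts.

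Whatever the later choices are, the $k$-th rotated query is supported on levels below $k$. The gradient of $\bar f$ at this point is therefore supported on levels at most $k$. So the $k$-th answer is determined by the columns already chosen, and the construction is consistent. The case $k=K$ gives the claim.
\end{proof}

The lemma remains valid if the function is rescaled by known factors or known multiples of $\|x\|^2$ and $\|y\|^2$ are added, because an algorithm can simulate these changes.

\emph{The instance.} Take a link of length $N=\Omega(\K)$ and $J$ copies $(x^i,y^i)$ of its variables. Level $k$ of copy $i$ receives the global level $(i-1)N+k$. Put
\[
\alpha_i=\inner p{x^i},\qquad \alpha_i'=\inner{p'}{x^i},\qquad \alpha_0'=1.
\]
Let $\phi_1(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Let $\phi_2(t)=\exp(-(1-t)_+^2)$. Both functions are nondecreasing, take values in $[0,1]$, are constant on $[1,\infty)$, and have bounded Lipschitz derivatives. Define
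\[
\bar f(x,y)=\sum_{i=1}^J\Big[w(x^i,y^i)+\tfrac12(\|x^i\|-3)_+^2-\phi_1(\alpha_{i-1}')\phi_2(\alpha_i)\Big].
\]
The terms other than $w$ depend only on $x$, and each copy occurs in at most three of them. So their sum is $\Oh(1)$-smooth. Thus $\bar f$ is $\Oh(1)$-weakly convex in $x$ and concave in $y$, with block constants $(\Oh(\kappa_x),\ \kappa_y-1,\ \Oh(\kappa_{xy}))$.

The function $\bar\Phi(x)=\max_y\{\bar f(x,y)-\frac12\|y\|^2\}$ is obtained by replacing each $w(x^i,y^i)$ with $Q(x^i)$. Hence $\bar\Phi(0)\le0$ and $\bar\Phi\ge-J$.

\emph{The chain property.} Consider a point supported on levels at most $k$. By (L3), the gradients of the $w$ terms are supported on levels at most $k+1$. The gradient of the $i$-th radial term is a multiple of $x^i$. The gradient of the $i$-th product is supported on levels at most $(i-1)N+1$. For $i\ge2$ it vanishes unless $\alpha_{i-1}'\ne0$, because $\phi_1(0)=\phi_1'(0)=0$. The condition $\alpha_{i-1}'\ne0$ forces $k\ge(i-1)N$. So $\bar f$ is a chain with $JN$ levels.

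\emph{A gradient barrier.} We claim that $\|\nabla\bar\Phi(x)\|\ge c_1$ whenever $\alpha_J'=0$, for an absolute constant $c_1>0$. Let $i\ge1$ be the first index with $\alpha_i'\le\frac14$, so that $\alpha_{i-1}'>\frac14$. The function $Q$ and the radial term are convex and vanish at $o$. Therefore
\begin{equation}\label{eq:barrier}
\inner{\nabla_{x^i}\bar\Phi(x)}{x^i-o}\ge Q(x^i)+\tfrac12(\|x^i\|-3)_+^2+\phi_1(\alpha_{i-1}')\phi_2'(\alpha_i)(1-\alpha_i).
\end{equation}
For $i<J$ we have dropped the nonnegative term $\phi_1'(\alpha_i')\phi_2(\alpha_{i+1})(1-\alpha_i')$. All three terms on the right of \eqref{eq:barrier} are nonnegative. There are three cases.
\begin{itemize}
\item If $\|x^i\|\ge4$, the second term gives $\|\nabla\bar\Phi(x)\|\ge\frac{(\|x^i\|-3)^2}{2(\|x^i\|+3)}\ge\frac1{14}$.
\item If $\|x^i\|<4$ and $\alpha_i\ge\frac12$, the first term is at least $c/16$ by (L2), while $\|x^i-o\|\le7$.
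\item If $\|x^i\|<4$ and $\alpha_i<\frac12$, then $\alpha_i\ge-12$. The third term is at least $\frac12\phi_1(\frac14)\min_{[-12,1/2]}\phi_2'>0$, and again $\|x^i-o\|\le7$.
\end{itemize}
This proves the claim.

\emph{Scaling.} For a sufficiently large absolute constant $C_2$, set $r=2C_2\epsilon/c_1$, $J=\lfloor\Delta/r^2\rfloor$ and
\[
f(x,y)=r^2\,\bar f\Big(\frac{U_1^\top x}{C_2r},\frac{U_2^\top y}r\Big)-\frac12\|y\|^2.
\]
Then $f$ is $1$-weakly convex in $x$ and $1$-strongly concave in $y$, with block constants $(\kappa_x,\kappa_y,\kappa_{xy})$. Its envelope is $\Phi(x)=r^2\bar\Phi(U_1^\top x/(C_2r))$, so $\Phi(0)-\inf\Phi\le r^2J\le\Delta$. Only the first product contributes to $\nabla f(0,0)$. Hence $\nabla_2f(0,0)=0$ and $\|\nabla_1f(0,0)\|=\Oh(\epsilon)$.

If $C$ is large enough, then $J\ge\Delta/(2r^2)\ge1$ and $JN>\K\Delta/(C\epsilon^2)$. Lemma~\ref{lem:rot} provides $U_1,U_2$ for which the rotated output has $\alpha_J'=0$. At this output, $\|\nabla\Phi\|\ge rc_1/C_2=2\epsilon$.\hfill$\square$

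\section{Proof of Theorem~\ref{thm:scsc}}
\emph{Upper bound.} The function $f-\|x\|^2$ satisfies items 1 and 2 of Assumption~\ref{as} with $\rho=\mu=1$ and block constants $(3\kappa_x,\kappa_y,\kappa_{xy})$. Run Algorithm~\ref{alg} on it with $x^\ini=0$, $y^\ini=0$, $\beta_t=0$ for all $t$, and $n$ as in Theorem~\ref{thm:upper}. Then $\hat z(0)=z^*$ and $R_0=\|\nabla f(0)\|$. Proposition~\ref{prop:track} gives $\|z_t-z^*\|\le3(1-\delta/2)^tR_0$. By \eqref{eq:cost}, $\Oh(\K\log(1/\epsilon))$ queries suffice.

\emph{Lower bound.} After exchanging the players if necessary, assume $\kappa_x\ge\kappa_y$. Apply Proposition~\ref{prop:link} to the three condition numbers divided by a large absolute constant $C_3$. This gives a link of length $N=\Omega(\K)$ that is convex in $x$ and has $\|o\|=1$. With the notation of Appendix~\ref{app:lower} and $\gamma=c/12$, let
\[
\bar f(x,y)=\sum_{i=1}^J\big[w(x^i,y^i)+(\alpha_{i-1}'-\alpha_i)^2\big],\qquad f_0(x,y)=\bar f(x,y)+\frac{\gamma^2}2\|x\|^2-\frac12\|y\|^2.
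\]
The gradient of the $i$-th square is supported on levels at most $(i-1)N+1$. For $i\ge2$ it vanishes at points supported on levels below $(i-1)N$. So $\bar f$ is a chain with $JN$ levels. Also $\|\nabla f_0(0)\|=2\|p\|\le6$.

The primal part $x^*$ of the saddle point of $f_0$ minimizes
\[
\sum_{k=1}^J\Big[Q(x^k)+(\alpha_{k-1}'-\alpha_k)^2+\frac{\gamma^2}2\|x^k\|^2\Big].
\]
Evaluate all $\alpha_k,\alpha_k'$ at $x^*$. Suppose that $\alpha_{i-1}'>0$, and let $\Sigma_i$ be the sum of the terms with $k\ge i$. Replacing $x^k$ by $(1-\gamma)^{k-i+1}\alpha_{i-1}'o$ for all $k\ge i$ leaves the earlier terms unchanged. By optimality and $Q(to)=0$,
\[
\Sigma_i\le\tfrac32\gamma^2(\alpha_{i-1}')^2\sum_{j\ge0}(1-\gamma)^{2j}\le\tfrac32\gamma(\alpha_{i-1}')^2=\tfrac c8(\alpha_{i-1}')^2.
\]
On the other hand, (L2) gives
\[
\Sigma_i\ge(\alpha_{i-1}'-\alpha_i)^2+c(\alpha_i-\alpha_i')_+^2\ge\tfrac c2(\alpha_{i-1}'-\alpha_i')_+^2.
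\]
Hence $\alpha_i'\ge\alpha_{i-1}'/2$. By induction from $\alpha_0'=1$, we get $\alpha_J'\ge2^{-J}$ at $x^*$.

Now rotate $\bar f$ as in Lemma~\ref{lem:rot}, keeping the two isotropic quadratics on the ambient spaces. The primal solution becomes $U_1x^*$. An algorithm with fewer than $JN$ queries outputs a point with $\alpha_J'=0$. Since $\|p'\|\le3$, this point is at distance at least $2^{-J}/3$ from $U_1x^*$.

Finally, pass to the variable $\gamma x$. The function becomes $1$-strongly convex in $x$, and for $C_3$ large enough its block constants are at most $(\kappa_x,\kappa_y,\kappa_{xy})$. Distances and gradients change only by absolute constant factors. So the algorithm fails for some $J\ge\log_2(1/\epsilon)-\Oh(1)$, and then $JN=\Omega(\K\log(1/\epsilon))$.\hfill$\square$

\section{Derivation of the Complexities in Table~\ref{table1}}\label{app:table}
The first three rows are the leading terms stated in the cited papers. The criterion is the gradient mapping in \cite{cmz}, the norm of $\nabla\Phi$ after a final refinement in \cite{yang}, and Moreau-envelope or game stationarity in \cite{zxs}.

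The next two rows are benchmarks that we form from the cited solvers, and they are not used in any proof. The inexact proximal point method solves $\Oh(\rho\Delta\epsilon^{-2})$ subproblems of the form \eqref{eq:anchored}. We charge each subproblem only the solver's cost of reducing the error by a constant factor. A rescaling of the variables makes $L_x=L_y$ without changing $\kappa_x,\kappa_y,\kappa_{xy}$. With $L=\max\{L_x,L_y,L_{xy}\}$, the cost for \cite{kg,kmz} is then of order
\[
\frac L{\sqrt{\rho\mu}}=\max\{\sqrt{\kappa_x\kappa_y},\ \kappa_{xy}\}.
\]
The cost for \cite{wl} is, up to polylogarithmic factors in the condition numbers,
\[
\Big(\kappa_x+\frac{LL_{xy}}{\rho\mu}+\kappa_y\Big)^{1/2}=\Theta(\K).
\]
In the last column, $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, so $\K=\Theta(\kappa^{3/4})$.

\end{document}
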